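# Write-Optimized Parallel B⁺-trees: Sorted Batch Updates in Logarithmic Span

Claude

*Autonomous unpublished manuscript*

## Abstract

The PaB-tree of Men, Gu, Sun and Xu applies $m$ updates to $n$ entries in $O(Bm\log_B N)$ work and $O(m\log_B N)$ I/Os, where $B$ is the block size and $N=n+m+B$. Its span is $O(\log n\log(m+B))$ for insertion. Deletion has an extra $\log n$ factor in the span, and its other bounds are amortized.

We improve all three costs with a deterministic buffered B⁺-tree, assuming that the cache holds $\Omega(\log_B N)$ blocks. For any fixed $0<\varepsilon\le 1/2$, a sorted batch of mixed insertions and deletions takes $O(\lceil m/B^{1-\varepsilon}\rceil\log_B N)$ I/Os and $O(\log N)$ span in the worst case, with binary forking and no atomic instructions. The work is $O(m\log N+B\log_B N)$, in the worst case if $B\ge(\log\log N)^{2/\varepsilon}$ and amortized otherwise. Lookups keep the work and I/O bounds of a B⁺-tree. Predecessor and range queries keep its I/O bounds but use more work.

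## 1 Introduction

A B⁺-tree [2] stores $\Theta(B)$ keys in each node, so a search moves only $O(\log_B n)$ blocks between memory and cache. This cost is the right one for a comparison-based search. An update can be much cheaper, because it need not reach its leaf at once. The $B^\varepsilon$-tree [7] holds updates in buffers and moves them down in groups, which saves a factor of $B^{1-\varepsilon}$ in I/O.

**Batch-Parallel Search Trees.** A batch-parallel tree receives many updates together and applies them with many threads. Trees of constant degree can process a sorted batch in optimal work and logarithmic span [3, 4, 5], but their guarantees do not improve with $B$. Two recent designs have I/O bounds: the joinable B-tree of Goodrich, Gu, Kitagawa and Sun [6], and the PaB-tree of Men, Gu, Sun and Xu [1]. For $m\le n^{1-\Omega(1)}$, both bounds amount to one B-tree search per update. The work bound of the PaB-tree is $B$ times its I/O bound.

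**Challenges in Parallelizing Buffered Trees.** Buffers bring three difficulties.

- One flush may trigger several others, so old updates can make a small batch expensive. The known remedies [8, 9, 10] are sequential.
- Merging a batch into a buffer takes $\Theta(\log m)$ span, and the result determines what the next level receives. Going level by level therefore gives a product of two logarithms.
- Rewriting a node costs one I/O but $\Theta(B)$ work. To be work-efficient, most visited nodes must be edited in place, and few may split in any one batch.

*Can a parallel tree have the update I/O of a $B^\varepsilon$-tree together with logarithmic span and logarithmic work per update?* We show that it can, under the conditions stated in Theorem 1.1.

**Approach Overview.** Updates travel in packets of about $B^{1-\varepsilon}$ messages. When many packets arrive at one node, they can pay for reading its entire subtree down to a depth logarithmic in their number. We rearrange the buffers of this region in a single step that emits no more packets than it received. Conservation of packets bounds the I/O. The span of a step is $O(\log B)$ per level crossed, which sums to $O(\log N)$.

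Inside a node, messages are kept in small search trees that can be edited in place. Each batch also rebuilds a limited number of leaves, chosen greedily by how many messages they have absorbed.

**Results Summary.** Let $n$ be the current number of entries and $m$ the batch size, with $m=0$ for a query. Put $N=n+m+B$.

**Theorem 1.1.** *Fix $0<\varepsilon\le1/2$. Let $B\ge2$, and suppose the cache has $M\ge cB\log_B N$ words for a sufficiently large constant $c=c(\varepsilon)$. Put $\rho=1+B^{-\varepsilon/2}\log\log N$. There is a deterministic, race-free ordered dictionary that occupies $O(n+B)$ words between operations and has the following costs in the binary fork-join model.*

1. *A sorted batch of $m$ insertions and deletions takes, in the worst case,*
$$O\big(\lceil m/B^{1-\varepsilon}\rceil\log_B N\big)\ \text{I/Os},\qquad O(\log N)\ \text{span},\qquad O\big(\rho\,(m\log N+B\log_B N)\big)\ \text{work}.$$
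*The amortized work is $O(m\log N+B\log_B N)$.*
2. *A lookup takes $O(\log N)$ work and $O(\log_B N)$ I/Os in the worst case.*
3. *A predecessor, successor or range query with $\ell$ results takes $O(\log_B N+\ell/B)$ I/Os, $O(\log N)$ span and $O(\rho\,(B\log_B N+\ell))$ work in the worst case.*

We have $\rho\le2$ whenever $B\ge(\log\log N)^{2/\varepsilon}$. A second parameter setting avoids $\rho$ for every block size.

**Theorem 1.2.** *Under the same assumptions, a variant processes a sorted mixed batch in $O(B^\varepsilon m\log_B N+B\log_B N)$ work, $O(m\log_B N)$ I/Os and $O(\log N)$ span, all in the worst case. It has the space and query bounds of Theorem 1.1 with $\rho=1$.*

The table compares the costs for $B\le m\le n$ once the batch is sorted.

| Structure | Work | I/O | Span |
|---|---|---|---|
| PaB-tree, insertion [1] | $O(Bm\log_B n)$ | $O(m\log_B n)$ | $O(\log n\log m)$ |
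| PaB-tree, deletion [1] | $O(Bm\log_B n)$ amortized | $O(m\log_B n)$ amortized | $O(\log^2 n\log m)$ |
| Joinable B-tree [6] | not analyzed | $O(m\log_B(n/m))$ | see Section 4 |
| Constant-degree trees [3, 4] | $O(m\log(n/m+1))$ | not analyzed | $O(\log n)$ |
| Worst-case $B^\varepsilon$-trees [9, 10] | not analyzed | $O(\frac{m}{B^{1-\varepsilon}}\log_B n)$ | sequential |
| **Theorem 1.1** | $O(\rho\,m\log n)$ | $O(\frac{m}{B^{1-\varepsilon}}\log_B n)$ | $O(\log n)$ |

In this range, and for $\rho=O(1)$, we improve on [1] by a factor of $B^{1-\varepsilon}$ in I/O, $B/\log B$ in work, and one or two logarithms in span. Deletion no longer needs amortization.

If $M=\Omega(B^2)$, an unsorted batch can first be sorted with the algorithm of [13]. This preserves our work and I/O bounds and adds $O(\log m\log\log m)$ span. Our bounds have $\log n$ where those of [3, 4, 6] have $\log(n/m)$, so theirs can be smaller for sorted batches with $m=n^{1-o(1)}$. We have not implemented the structure.

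## 2 Preliminaries

We write $\log x$ for $\max\{1,\log_2x\}$. Hidden constants may depend on $\varepsilon$. An entry has $O(1)$ words, and keys are accessed by comparisons.

**Computational Model.** We use binary fork-join parallelism. Work counts instructions, and span is the length of the longest dependence chain. Our algorithms are *race-free*: parallel threads may read the same word, but no word is written while a parallel thread accesses it. As in [3], a contiguous uninitialized region can be allocated or freed at unit cost.

The I/O cost is the number of block transfers of the sequential depth-first execution in the ideal-cache model [11]. The assumption $M\ge cB\log_B N$ also appears in [9]. It keeps the call stack in cache. It also means that a computation confined to $O(1)$ contiguous regions of total size $s=O(B\log_B N)$ costs $O(1+s/B)$ I/Os.

**Array Primitives.** Prefix sums, filtering and merging on $s$ items take $O(s)$ work and scratch space, $O(\log s)$ span and $O(1+s/B)$ I/Os [12]. Since $B$ is known, merging needs no tall cache. One first merges every $B$-th item of the two arrays, which cuts the problem into pieces of size $O(B)$.

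**Messages.** A *message* is a key together with a value or a deletion mark. A sorted batch is an array of messages with increasing keys. An insertion may overwrite an entry, and a deletion may name an absent key.

For two such arrays, the *overlay* $X\triangleright Y$ is their sorted union, where $X$ wins on equal keys. It is associative and is computed by a merge and a filter.

## 3 Parallel Algorithms

Sections 3.1–3.3 describe a tree with a fixed *budget* $U\ge B$, which bounds the number of leaves it ever creates. Section 3.4 keeps $U=\Theta(n+B)$ by global rebuilding.

### 3.1 Tree Structure and Primitives

Choose an integer *packet size* $b$ with $1\le b\le\lceil B^{1-\varepsilon}\rceil$, and put
$$d=\max\{4,\lfloor B^{\varepsilon/2}\rfloor\},\qquad D=4d,\qquad \beta=(b-1)D,\qquad \lambda=\lceil B/\log B\rceil,$$
$$h=\lfloor\log_{d/2}U\rfloor+1,\qquad K=4\lambda\lceil\log U\rceil+4\beta h,\qquad \rho_b=1+\frac{\beta\log h}{B}.$$
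Each of $bD^2$, $D\log B$ and $b\log B$ is $O(B)$. Moreover,
$$h\log B=\Theta(\log U),\qquad K=\Theta(Bh),\qquad K\ge b,\qquad K/\lambda=O(\log U).$$

All leaves have height $0$, and the root has height $h$. An internal node has between $1$ and $D$ children. The leaves own consecutive half-open key intervals, called their *ranges*. The range of a node is the union of its children's ranges. The empty tree is one leaf below a chain of $h$ nodes.

For each child, a node stores its address, the left endpoint of its range and its number of leaves. It also stores prefix sums of these numbers. A descent by key or by leaf rank thus costs $O(\log U)$ work and $O(h)$ I/Os, and it reveals the ranges along its path.

Messages are kept in *boxes*, which are small search trees in contiguous memory (Lemma 3.3). An internal node has a box of capacity $2bD$ for each child, holding messages in that child's range. These boxes form its *buffer*, and the whole node occupies $O(B)$ contiguous words. A leaf has one box of capacity $3K$. Its *age* is the number of messages delivered to it since its creation.

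The state of a key is given by the highest message for that key on its search path. The key is *live* if this message exists and is not a deletion. We maintain three invariants.

- **(I1)** Every buffer holds at most $\beta$ messages.
- **(I2)** Every leaf was created with at most $2K$ entries, and with at least $K$ unless it is the last leaf.
- **(I3)** Every leaf has age at most $K/4$.

Large leaves and internal nodes that never merge are taken from the sequential design of Brodal, Rysgaard and Svenning [10]; see also [9, 15].

**Fact 3.1.** *The range of a leaf contains at most $5K/2$ live keys, and at least $K/2$ unless the leaf is last. A tree with $n$ live keys occupies $O(n+K)$ words.*

*Proof.* A key has the state recorded at the leaf's creation unless a message for it has since been delivered or is now buffered. There are at most $K/4+\beta h\le K/2$ such keys. Hence there are at most $2n/K+1$ leaves. Each takes $O(K)$ words together with its $h$ ancestors. ∎

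**The Substitute Primitive.** This primitive changes the shape of a tree and ignores buffers. We allow any $d\ge2$ here, with $D=4d$. The input consists of $r\ge1$ leaves in rank order. Each is to be replaced by a possibly empty list of leaves, and the lists have total length $r'$.

Call the given leaves and their ancestors *flagged*. Let $t(v)$ be the number of nodes that take the place of $v$. It is $1$ for an unflagged node and the list length for a flagged leaf. For a flagged internal node, put $s(v)=\sum_c t(c)$ over its children, and
$$t(v)=\begin{cases}0&\text{if }s(v)=0,\\ 1&\text{if }1\le s(v)\le D,\\ \lfloor s(v)/d\rfloor&\text{if }s(v)>D.\end{cases}$$
The $s(v)$ children are divided evenly and in order among the $t(v)$ new nodes. In the last case we say that $v$ *splits*, and each new node has between $d$ and $2d$ children. This is essentially the Promote rule of [1]. We lower its span by computing all counts before moving any data.

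**Lemma 3.2.** *If $t(\mathrm{root})\le1$, Substitute creates $O(rh+r')$ nodes in $O((rh+r')D\log D)$ work and $O(h\log D+\log(r+r'))$ span. If $D=O(B)$, it takes $O(rh+r')$ I/Os.*

*Proof.* Let $n_j$ count the new nodes at height $j$, so $n_0=r'$. Each height has at most $r$ flagged nodes, and $t(v)\le4+\frac1d\sum_{c\text{ flagged}}t(c)$. Thus $n_j\le4r+n_{j-1}/2$, which gives $n_j\le8r+r'/2^j$.

We use five passes.

1. A thread for each given leaf descends by rank. It flags each pointer it follows, unless the preceding given leaf lies below the same pointer. Every flag has one writer.
2. A recursion over the flagged nodes computes $t(v)$ bottom-up, along with the prefix sums of $t$ over the children of $v$.
3. Each flagged internal node allocates its $t(v)$ replacements and records their addresses in an array.
4. Each child slot of a new node finds its occupant by binary search in those prefix sums. The data of an unflagged child is copied from its old parent.
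5. A recursion over the new nodes fills in endpoints and leaf counts bottom-up.

Each recursion spends $O(\log D)$ span per level. In passes 3 and 4, the loop over the replacements of $v$ runs in parallel with the recursion into the children of $v$. Its $O(\log(r+r'))$ span is therefore paid only once on any dependence chain.

Each descent step, flagged node and new node costs $O(D\log D)$ work and $O(1)$ I/Os. One more recursion frees the old nodes when the caller has finished with them. ∎

**Lemma 3.3 (Boxes).** *Up to $s$ messages with distinct keys can be kept in $O(s)$ contiguous words, including scratch space, so that each of the following has $O(\log s)$ span:*

- *finding a key or its rank, in $O(\log s)$ work;*
- *overlaying a sorted array of $j\ge1$ messages, in $O(j\log s)$ work;*
- *building from $j$ sorted messages, or copying out or removing $j$ consecutive messages, in $O(j+\log s)$ work.*

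*Searching and copying do not write to the box.*

*Proof.* Use a leaf-oriented $(2,8)$-tree with subtree sizes, one message per leaf, and a sentinel leaf $-\infty$.

To overlay, search for all $j$ keys in parallel and then overwrite those present. The others form consecutive groups with a common predecessor leaf. Apply Substitute with $d=2$, replacing each such leaf by itself followed by its group. Beforehand, put $\lceil\log(s+1)\rceil$ unary nodes above the root, and afterwards remove those that are still unary. The number of nodes per level at least halves until it reaches one, so the top node does not split. Building is the same substitution with $r=1$.

Copying is a parallel traversal that obtains output positions from subtree sizes. Removal detaches the messages by two splits and one concatenation, in $O(\log s)$ sequential time [14], and then traverses the detached tree.

Nodes occupy slots of the region. We keep a counter for slots never used and an array-based stack of freed slots, so no initialization is needed. Prefix sums over the recursion assign disjoint slots, stack positions and scratch words to parallel threads. ∎

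**The Collect Primitive.** For a node or leaf $c$, Collect$(c,g)$ overlays the messages in the range of $c$ that are buffered in its $g$ nearest ancestors. Higher messages win.

**Lemma 3.4.** *If there are $y$ such messages, Collect takes $O(g\log B+y\log g)$ work, $O(g\log B)$ span and $O(g)$ I/Os.*

*Proof.* In each ancestor, the messages are consecutive in one box. Copy these $g$ pieces to one scratch region and overlay adjacent pieces in $O(\log g)$ rounds. Since $y\le g\beta$, the rounds have total span $O(\log g\cdot\log(gB))=O(g\log B)$. The region has $O(gB)$ words and fits in cache. ∎

### 3.2 Pushing a Batch Through the Buffers

A *flow* into $v$ is a nonempty sorted array $X$ of messages in the range of $v$. We regard it as lying on the edge above $v$. Its *weight* is $w(X)=\lceil|X|/b\rceil$. A batch starts as a flow into the root.

For a flow into an internal node $v$, put $x=|X|/(bD)$. If $x\le1$, the flow is *small* and we set $g=1$. Otherwise it is *large* and we set
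$$g=\min\{\mathrm{height}(v),\ 1+\lfloor\tfrac12\log_D x\rfloor\}.$$
The *crown* consists of the nodes at depths $0,\dots,g-1$ in the subtree of $v$. The nodes at depth $g$ are its *exits*.

> **Algorithm 1: Push$(v,X)$**
>
> 1. If $v$ is a leaf, report $(v,X)$ and return.
> 2. For each exit $c$, let $Z_c=(\text{the part of }X\text{ in the range of }c)\triangleright\text{Collect}(c,g)$.
> 3. Compute *excesses* bottom-up. An exit has $e(c)=|Z_c|$. A crown node has $e(u)=\max\{0,\sum_c e(c)-\beta\}$, where $c$ runs over its children.
> 4. Compute integer *quotas* top-down. Set $q(v)=\lceil e(v)/b\rceil$. Divide the quota of each crown node among its children so that $0\le q(c)\le\lfloor e(c)/b\rfloor$.
> 5. For each exit $c$, let $X_c$ be the last $q(c)b$ messages of $Z_c$, and let $L(c)$ be the rest.
> 6. Bottom-up, each crown node $u$ concatenates the lists $L(c)$ of its children. The first $\beta$ messages, or all if there are fewer, replace its buffer. The rest form $L(u)$.
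> 7. In parallel, call Push$(c,X_c)$ for each exit with $q(c)>0$.

**Theoretical Analysis.** We first show that a step never increases the total weight.

**Lemma 3.5.** *Assume (I1). The quotas in line 4 exist, $L(v)$ is empty, and the outgoing flows have total weight at most $w(X)$. Lines 2–6 preserve (I1) and the state of every key.*

*Proof.* For a crown node or exit $u$, let $p(u)$ count the messages in its range that start in $X$ or in a crown buffer strictly above $u$. At an exit, $e(c)\le p(c)$. At a crown node, (I1) gives $\sum_c p(c)\le p(u)+\beta$. By induction, $e(u)\le p(u)$ throughout. In particular $e(v)\le|X|$, so $q(v)\le w(X)$.

Suppose a crown node has $0<q(u)\le\lceil e(u)/b\rceil$. Then $e(u)>0$, and
$$\sum_c\lfloor e(c)/b\rfloor\ \ge\ \frac{\sum_c e(c)-(b-1)D}{b}\ =\ \frac{e(u)}{b}.$$
The left side is an integer, so it is at least $q(u)$. Thus line 4 is feasible, and the quotas of the exits sum to $q(v)$.

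We claim that
$$|L(u)|=\max\{0,\ e(u)-q(u)b\}.\tag{1}$$
This holds at the exits. Every child $c$ of a crown node $u$ has $q(c)b\le e(c)$, so by induction
$$|L(u)|=\max\Big\{0,\ \sum_c e(c)-q(u)b-\beta\Big\}.$$
If $e(u)>0$, this is (1). If $e(u)=0$, both expressions vanish. Since $q(v)b\ge e(v)$, equation (1) shows that $L(v)$ is empty.

For each key, therefore, exactly the highest of its messages in $X$ and the crown survives. It ends on the key's search path, in a crown buffer or an outgoing flow. Its position relative to all other messages for that key is unchanged. Line 6 enforces (I1). ∎

**Lemma 3.6.** *For a batch of $m\le U$ messages, put $k=\lceil m/b\rceil$. Push takes $O(kh)$ I/Os, $O(k(b+D)\log U)$ work and $O(\log U)$ span. It returns at most $k$ leaves in rank order, with flows of total length at most $kb$.*

*Proof.* We show that one step costs $O(w(X))$ I/Os, $O(w(X)(b+D)\log B)$ work and $O(g\log B+\log|X|)$ span.

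*Small flows.* The crown is the single node $v$, and we work in place. In parallel, each child $c$ finds its part of $X$ by binary search and overlays it onto its box. The box then holds $Z_c$, which has at most $\beta+bD\le2bD$ messages. We assign quotas from left to right by prefix sums and remove $X_c$ from each box. What remains is already the buffer prescribed by line 6.

By Lemma 3.3, this takes $O((|X|+b+D)\log B)$ work and $O(\log B)$ span. It touches $v$, $X$ and at most $w(X)$ output arrays, each of $O(B)$ words.

*Large flows.* Since $D^{g-1}\le\sqrt x$, the crown has at most $2\sqrt x$ nodes and $2\beta\sqrt x$ messages. It has at most $D\sqrt x$ exits, and $g=O(\log x)$.

In line 2, each exit performs two binary searches in $X$, one Collect and one overlay. Lines 3 and 4 involve only counts and take $O(\log D)$ span per level.

We carry out line 6 without forming the intermediate lists. Their lengths are given by (1), and each crown node computes prefix sums of these lengths over its children. The messages of $L(u)$ that come from one exit $c$ are consecutive both in $L(u)$ and in $Z_c$. A thread for $c$ can therefore walk up the crown and track their positions. At each node it adds the prefix sum, copies the part that falls in the first $\beta$ positions to an array for the new buffer, and subtracts $\beta$ from the remaining positions. Different exits write to disjoint positions, and each level costs $O(\log B)$ span and $O(1)$ I/Os. Finally, all crown nodes rebuild their boxes in parallel, each in $O(\beta+D\log B)$ work.

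Altogether, the number of I/Os is
$$O\big(D\sqrt x\log x+(|X|+\beta\sqrt x)/B\big)=O(Dx)=O(w(X)).$$
The work is
$$O\big(D\sqrt x\log x\log B+\beta\sqrt x\log g+|X|\big)=O(|X|\log B),$$
and the span is $O(g\log B+\log|X|)$. For both kinds of flow, the I/O bound also covers reloading $g$ crown nodes after each recursive call.

*Summing the steps.* By Lemma 3.5, the calls at any one height have total weight at most $k$. This gives the work and I/O bounds.

If the exits of a step are not leaves, then $x<D^{2g}$. Hence $\log|X|=O(g\log B)$, and the step has span $O(g\log B)$. Along a chain of calls, the values of $g$ sum to $h$, and only the final step reaches leaves. The total span is $O(h\log B+\log(kb))=O(\log U)$.

Leaf ranks are accumulated on the way down. At each join, two nonempty sets of reports are linked under a record holding their total count. This produces a tree of $O(k)$ records and depth $O(\log U)$, which one traversal turns into an array. ∎

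### 3.3 Repairing the Leaves

**The Rebuild Primitive.** Let $R$ be a set of leaves, some of which may have an undelivered flow. Rebuild$(R)$ has four steps.

1. *Export* each $C\in R$. That is, compute $\text{Collect}(C,h)\triangleright X_C\triangleright(\text{box of }C)$, where $X_C$ may be empty, and drop the deletions. This yields the live entries in the range of $C$. Mark the buffered messages that were collected.
2. Concatenate the entries of each maximal run of consecutive leaves in $R$. Cut a run with $s$ entries into $\max\{1,\lfloor s/K\rfloor\}$ new leaves. Each gets $K$ entries, except that the final one gets all the rest. The first inherits the run's left endpoint, and the others begin at their smallest keys.
3. Apply Substitute. The first old leaf of a run is replaced by the run's new leaves, and the other old leaves by empty lists.
4. Each new node that replaces an old node $v$ takes the unmarked messages of $v$ that lie in its own range.

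We use two special cases. *Pop* exports a prefix of the leaves, returns their entries and replaces all these leaves by empty lists. *Append* receives sorted entries whose keys exceed every key previously given to the tree. It treats them as a flow into the last leaf and rebuilds that leaf.

**Choosing the Leaves.** Rebuilding every leaf that receives a packet would cost too much work. Waiting for a size threshold would let too many leaves fall due in the same batch. We use a batch version of the greedy rule of [16, 17], which Das, Iacono and Nekrich [9] applied to sequential buffered trees. Define the *class* of a leaf as $\lfloor\mathrm{age}/\lambda\rfloor$.

> **Algorithm 2: BatchUpdate$(E)$**, with $m=|E|$ and $k=\lceil m/b\rceil$
>
> 1. Run Push$(\mathrm{root},E)$. Call the reported leaves *hit*.
> 2. Put in $S$ every hit leaf $C$ with $|X_C|\ge\lambda$. Of the other hit leaves, add the $\sigma=\lceil2kb/\lambda\rceil$ of highest class, or all of them if there are fewer.
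> 3. For each hit leaf $C\notin S$, *deliver* its flow: overlay $X_C$ onto its box and add $|X_C|$ to its age.
> 4. Let $R$ contain each leaf of $S$ and the two leaves after it, where these exist. If $R$ is nonempty, run Rebuild$(R)$.

**Theoretical Analysis.** Assign a *charge* of $1$ to creating the tree, $10m$ to a BatchUpdate, $f+3$ to an Append of $f$ entries, and $0$ to a Pop.

**Theorem 3.7.** *As long as the total charge is at most $U$, the operations are correct, preserve (I1)–(I3) and have $O(\log U)$ span. Their other costs are as follows.*

| Operation | I/O | Work |
|---|---|---|
| BatchUpdate | $O(kh)$ | $O(\rho_b(m\log U+K)+kD\log U)$ |
| Pop of $r$ leaves | $O(rh)$ | $O(\rho_b\,rK)$ |
| Append of $f$ entries | $O(h+f/B)$ | $O(\rho_bK+f)$ |

*These are worst-case bounds. In the amortized sense, $\rho_b$ can be replaced by $1$.*

The proof rests on three lemmas.

**Lemma 3.8.** *If at most $U$ leaves are created, the root never splits.*

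*Proof.* Let $a_j$ be the sum of $\max\{0,t(v)-1\}$ over all substitutions and all nodes at height $j$. Then $a_0\le U$.

For $j\ge1$, consider $\Psi_j=\sum_v\max\{0,\deg(v)-2d\}$ over the nodes at height $j$. It starts at zero, and replacing children raises it by at most $a_{j-1}$ in total. Splitting a node with $s>4d$ children lowers it by $s-2d>s/2$ and adds less than $s/d$ to $a_j$. Hence $a_j\le(2/d)a_{j-1}$, and $a_h\le U(2/d)^h<1$. ∎

Define $\Phi=\sum_C2^{\mathrm{age}(C)/\lambda}$ over the current leaves.

**Lemma 3.9.** *After line 3 of Algorithm 2, the terms of $\Phi$ for the leaves outside $S$ sum to at most the value of $\Phi$ before the batch.*

*Proof.* This is clear if nothing is delivered. Otherwise exactly $\sigma$ leaves were chosen by class. Let $\theta$ be their smallest class. Omitting these leaves removes at least $\sigma2^\theta$ from the sum.

A leaf that receives a delivery had class at most $\theta$, so its term was less than $2^{\theta+1}$. Since $|X_C|<\lambda$, this term is multiplied by $2^{|X_C|/\lambda}\le1+|X_C|/\lambda$. The total increase is at most $2^{\theta+1}kb/\lambda\le\sigma2^\theta$. ∎

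**Lemma 3.10.** *Assume (I1)–(I3) and that the root does not split. Let $|R|=r\le U$, and suppose the undelivered flows all enter $R$ and have total length $f=O(U)$. Rebuild preserves (I1) and the state of every key that is not popped. It takes $O(rh+f/B)$ I/Os, $O(\log U)$ span and $O(rK+f+y\log h)$ work. Here $y$ counts the messages removed from buffers, and $y\log h=O(\rho_b\,rK)$.*

*Proof.* Every buffered message in the range of a leaf of $R$ is marked, by that leaf alone, and then discarded. The new leaves store exactly the live entries of these ranges.

Now take an unmarked message in a flagged node $v$. It lies in the range of a leaf outside $R$. That leaf keeps its range and lies below one of the replacements of $v$. So the message stays on its search path at the same height. Each new buffer is a subset of one old buffer, which gives (I1).

By Lemmas 3.3 and 3.4, exporting costs $O(rh+f/B)$ I/Os and $O(rK+f+y\log h)$ work. Prefix sums identify the runs and the cuts. By Fact 3.1, at most $5rK/2+f$ entries are exported, so there are $r'=O(r+f/K)$ new leaves. Each costs $O(K)$ work and $O(h)$ I/Os.

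By Lemma 3.2, there are $O(rh+r')$ new internal nodes. Each costs $O(B)$ work and $O(1)$ I/Os, including its buffer. Step 4 is a top-down recursion that passes ranges down and spends $O(\log B)$ span per level. Thus every step has $O(\log U)$ span. Finally, $y\le r\beta h$ gives the bound on $y\log h$. ∎

*Proof of Theorem 3.7.* We use induction over the operations, with two further claims: an operation creates no more leaves than its charge, and $\Phi$ is at most the number of leaves created so far.

*Invariants.* Consider a BatchUpdate. Push preserves (I1) by Lemma 3.5. By Lemma 3.9, after the deliveries every leaf outside $S$ has age at most $\lambda\log U\le K/4$. So (I3) holds and no leaf box overflows. Rebuild removes the leaves of $S$, and each new leaf adds $1$ to $\Phi$. This preserves the claim about $\Phi$.

A run that avoids the last leaf ends with two leaves outside $S$. By Fact 3.1, these contain at least $K$ live keys together. A run with fewer than $K$ entries therefore contains the last leaf, and it becomes the new last leaf. This proves (I2).

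We have $|S|\le k\le m$, and there are at most $|S|$ runs. The number of new leaves is at most
$$|S|+\frac{3|S|\cdot5K/2+kb}{K}\le10m.$$
An Append creates at most $\max\{1,(5K/2+f)/K\}\le f+3$ leaves, and a Pop creates none. Both preserve (I2), and neither increases an age. Lemma 3.8 now applies to every operation, and correctness follows from Lemmas 3.5 and 3.10.

*Costs.* Lemma 3.10 covers Pop and Append, and Lemma 3.6 covers line 1 of BatchUpdate.

For line 2, write the classes of the at most $k$ candidates in an array. There are $O(\log U)$ classes. Count each class by its own parallel sum, find the threshold class, and break ties by a prefix sum. This takes $O(k\log U)$ work and $O(\log U)$ span. The sums cost $O(h)$ I/Os if $k\le B$, and $O((k/B)\log U)=O(kh)$ I/Os otherwise.

Line 3 takes $O(kb\log K)$ work and $O(\log U)$ span. A leaf fits in cache, so this line costs $O(kh)$ I/Os.

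In line 4, we have $r\le3|S|$ and $|S|\le\min\{k,\ 3kb/\lambda+1\}$. Hence $rh=O(kh)$ and $rK=O(kb\log U+K)$. Since $kb\le m+b$ and $b\log U=O(K)$, the stated bounds follow.

The factor $\rho_b$ arises only from the term $y\log h$. Each update creates one message, and Rebuild removes that message from the buffers at most once. Adding $O(\log h)$ to the amortized work of each update pays for this term. ∎

### 3.4 Queries and Global Rebuilding

**Queries.** A lookup searches one box in each node of its path and stops at the first match. This costs $O(h\log B+\log K)=O(\log U)$ work and $O(h)$ I/Os.

A range query finds the ranks of the leaves that contain its endpoints. It exports these leaves and those between them in parallel, without marking, and filters the result. Each leaf strictly between the two contributes at least $K/2$ results. So at most $2+2\ell/K$ leaves are exported, for $O(h+\ell/B)$ I/Os, $O(\rho_b(K+\ell))$ work and $O(\log U)$ span.

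By Fact 3.1, a predecessor or successor query needs only the leaf containing the key and one adjacent leaf.

**Global Rebuilding.** We adapt Overmars's technique [18]. The dictionary consists of an old tree $T$, a new tree $T'$ and a cursor $z$. Keys smaller than $z$ belong to $T'$, and the others to $T$. A query consults at most these two trees.

Time is divided into *epochs*. An epoch starts with all entries in $T$ and with an estimate $\nu\ge B$ such that
$$\nu/2\le n+B\le2\nu.\tag{2}$$
We set $z=-\infty$ and create an empty $T'$ with budget $10\nu$. Initially $\nu=B$, and $T$ is an empty tree with the same budget. A batch is handled in one of two ways.

- **If $m\le\nu/16$,** split it at $z$ and run BatchUpdate on each nonempty part. Pop $\lceil66m/K\rceil$ leaves from $T$, using the parameter $K$ of $T$, or all leaves if there are fewer. Append their entries to $T'$ and advance $z$ to the new left endpoint of $T$. If no leaf remains in $T$, the epoch ends. Then $T'$ becomes the old tree, and the next estimate is $\nu'=\mu+B$, where $\mu$ counts the entries moved during the epoch.
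- **If $m>\nu/16$,** pop both trees completely. Overlay the batch on their entries, drop the deletions, and append the resulting $n'$ entries to an empty tree with budget $10(n'+B)$. Start a new epoch with this tree as $T$ and estimate $n'+B$.

*Proof of Theorems 1.1 and 1.2.* Consider an epoch that starts with $n_0\le2\nu-B$ entries. By Fact 3.1, a batch that does not end the epoch moves at least $33m$ entries. Suppose such batches contain $u$ updates in total. A key moves at most once, so $33u\le n_0+u$, and hence $u\le\nu/16$. Including a final batch of the first kind, BatchUpdate handles at most $\nu/8$ updates in the epoch. Throughout these batches,
$$3\nu/8\le n+B\le17\nu/8.$$

When $T$ runs out, we have $|\mu-n|\le\nu/8\le(n+B)/3$. Thus $\nu'$ satisfies (2). Also $\nu'\le n_0+\nu/8+B\le17\nu/8$. After a batch of the second kind, (2) holds trivially.

Next we check the budgets. A tree created as $T'$ lives for at most two epochs. It receives at most $\nu/8$ Appends, which carry at most $17\nu/8$ entries, and at most $(\nu+\nu')/8\le25\nu/64$ updates. Its total charge is at most
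$$1+\frac{3\nu}{8}+\frac{17\nu}{8}+\frac{250\nu}{64}\le10\nu.$$
A tree built by a batch of the second kind lives for one epoch, whose estimate is $\nu=n'+B$. Its charge is at most $4+n'+10\nu/8\le10\nu$. So Theorem 3.7 always applies, and between operations both trees have $U=\Theta(n+B)$.

A batch of the first kind pops $O(m/K+1)$ leaves and appends $O(m+K)$ entries. A batch of the second kind has $n=O(m)$. In either case, the cost outside BatchUpdate, including the creation of empty trees, is $O(m/B+\log_B N)$ I/Os, $O(\rho_b(m+B\log_B N))$ work and $O(\log N)$ span.

Every batch therefore takes $O(\lceil m/b\rceil\log_B N)$ I/Os, $O(\log N)$ span and
$$O\big(\rho_b(m\log N+B\log_B N)+\lceil m/b\rceil D\log N\big)$$
work. The same bound without $\rho_b$ holds in the amortized sense.

For Theorem 1.1, take $b=\lceil B^{1-\varepsilon}\rceil$. Then $\rho_b=O(\rho)$ and $D=O(b)$, so the last term is $O(m\log N+B\log_B N)$. For Theorem 1.2, take $b=1$. Then $\rho_b=1$ and $D\log N=O(B^\varepsilon\log_B N)$.

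The query bounds were shown above. By Fact 3.1, the space is $O(n+B\log_B(n+B))=O(n+B)$. ∎

### 3.5 Limits to Further Improvement

Known lower bounds restrict what else can be gained. Consider a comparison-based dictionary that grows to $n$ entries through batches of $m$ insertions.

**Work.** If the batches are unsorted, building the dictionary and listing its contents sorts $n$ keys. So if listing takes $o(n\log n)$ comparisons, the average batch needs $\Omega(m\log n)$ work on some input. Our amortized bound matches this for $B\le m\le n$.

**Span.** Reading the batch with binary forks takes $\Omega(\log m)$ span. Our bound matches this for $m=N^{\Omega(1)}$.

**I/O.** Brodal and Fagerberg [7] prove the following for comparison-based external dictionaries. If $n\ge M^2$ and $n$ insertions take at most $\delta n/B$ I/Os, where $1\le\delta=O(B/\log^3n)$, then some membership query takes $\Omega(\log_{\delta\log^2n}(n/M))$ I/Os.

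A batch structure can serve single insertions by collecting $m$ of them in additional cache. Suppose that $M+m\le\sqrt n$, that batches cost at most $\delta m/B$ I/Os, and that lookups cost $O(\log_B n)$ I/Os. Applying their theorem with cache size $M+m$ gives $\delta\ge B^{\Omega(1)}/\log^3n$. For such $m$ and for $B=(\log n)^{\omega(1)}$, the factor $B^{1-\varepsilon}$ in Theorem 1.1 therefore cannot be improved to $B^{1-o(1)}$ in their model.

## 4 Related Work

**Parallel Search Trees.** Paul, Vishkin and Wagener [19] gave batch updates for 2-3 trees on the PRAM. Akhremtsev and Sanders [20] obtained work-optimal bulk operations on $(a,b)$-trees. With binary forking, optimal work and logarithmic span are due to Blelloch, Fineman, Gu and Sun [3] and to Lim [4]. De Man and Dhulipala [5] recently gave a randomized treap with these bounds. Our crowns are related to the polynomial-way divide-and-conquer of [3]. The additional task here is to redistribute buffered messages without increasing the number of packets.

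Goodrich et al. [6] work in a model with $B$-way forks and unit-cost block operations. Their set operations have I/O span $O(\log_B m\cdot\log\log_B n+\log_B n)$, which grows by a factor of $\log B$ under binary forking. The PaB-tree [1] is the closest parallel work, and it comes with an implementation and an experimental study.

**Buffered Search Trees.** Arge's buffer tree [21] and its parallel version by Sitchinava and Zeh [22] process long sequences of operations and delay the answers to queries. The $B^\varepsilon$-tree [7] answers queries immediately and has amortized update bounds. Bender et al. [8] obtained bounds that hold with high probability. Das, Iacono and Nekrich [9] and Brodal, Rysgaard and Svenning [10] obtained worst-case bounds.

The sequential I/O bound is thus due to these papers. From [9, 10] we also take fixed-size flushes and leaves large enough to outweigh all the messages above them. Our contribution is to attain that I/O bound together with the span and work of Theorem 1.1. We know of no earlier structure that does so.

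## 5 Conclusion

With a cache of $\Omega(\log_B N)$ blocks, a deterministic B⁺-tree with buffers can apply a sorted batch in logarithmic span and write-optimized worst-case I/O. For batches of at least $B$ updates, it needs only logarithmic work per update, with amortization required only when $B<(\log\log N)^{2/\varepsilon}$.

We leave three questions open. Can the factor $\rho$ be removed for very small blocks? Can $\log N$ be replaced by $\log(n/m+2)$ in the work for sorted batches? Can predecessor and range queries also be answered in $O(\log N+\ell)$ work?
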